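\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cs}{{\mathcal{S}}}
\newcommand{\bt}{{\boldsymbol{\tau}}}
\newcommand{\bc}{{\mathbf{C}}}
\newcommand{\bn}{{\mathbf{n}}}
\allowdisplaybreaks

\begin{document}

\title{Noisy Private Information Retrieval: A Short Proof of the Banawan--Ulukus Bounds via Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit noisy private information retrieval (NPIR), in which $N$ non-colluding databases hold the same $M$ messages and answer over independent discrete memoryless channels. Banawan and Ulukus bounded the capacity of this problem from above by a max-min expression and from below through a system of difference equations, and showed that the bounds agree for $M=2$ and $M=3$. We give a short, self-contained proof of all three statements in their full generality. The upper bound follows from one application of the chain rule per message. The lower bound uses their queries, which we construct in two steps instead of $M$ rounds. To compare the bounds, we solve the max-min problem for every $M$: its reciprocal is the level reached after $M$ successive water-fillings over the inverse channel capacities. This takes one telescoping integral and needs no study of corner points. We do not determine the capacity for $M\geq 4$.
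\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced by Chor et al.\ \cite{Chor}, a user downloads one of $M$ messages from $N$ replicated databases while hiding its choice from each of them. Sun and Jafar \cite{SJ} showed that over noiseless links the best ratio of message length to download is $(1+\frac1N+\cdots+\frac1{N^{M-1}})^{-1}$. When the links have unequal qualities, the databases are no longer interchangeable, and the user must also decide how to split the traffic among them.

Banawan and Ulukus studied this asymmetry in three papers, which treat prescribed traffic ratios \cite{Asym}, wiretapped links \cite{WTC}, and noisy links \cite{NPIR}. The main result of \cite{NPIR} concerns noisy PIR over orthogonal links (NPIR). It consists of an upper bound, a lower bound, and their equality for $M=2,3$. The upper bound is proved with three lemmas that follow the interference in all the answers jointly. The lower bound is proved with a ten-step procedure built on the round-by-round scheme of \cite{Asym}. The equality is imported from \cite{WTC}; its noiseless counterpart is proved in \cite[Section~6]{Asym} by comparing the bounds at corner points. Later work on unequal server delays \cite{Timely} also proceeds through corner points, and solves its linear program explicitly for $N=2$, $M=3$. We are not aware of a shorter published proof, or of an earlier evaluation of the upper bound for general $M$ and $N$.

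In this paper, we prove the whole result using only basic information inequalities and the channel coding theorem. There are three simplifications. First, the converse tracks the \emph{largest information carried by a single answer}, so that a three-line inequality replaces the three lemmas. Second, all the sums that avoid the desired message are requested at once, which removes the rounds from the scheme. Third, integrating the converse inequality against a rising water level optimizes the traffic split in closed form. This replaces the appeal to \cite{WTC}, and evaluates the upper bound for every $M$. The separate results of \cite{NPIR} on multiple access channels are not considered here.

Several ingredients are borrowed. Revealing the messages one at a time, and using privacy to change the desired index at a single database, is the method of \cite{SJ}. Compact symmetric and noiseless versions, which condition on all the queries, appear in \cite{SJcoll} and \cite[Lemma~1]{Tian}. The queries are those of \cite{Asym}, which extend those of \cite{SJ}, and the use of an outer channel code is from \cite{NPIR}; we simplify only their construction and verification. Water-filling is classical \cite[Section~9.4]{CT}. Our integral amounts to a dual solution of a linear program, and duality has been used for other PIR problems, e.g., in \cite{YLK}.

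\section{System Model}\label{model}
We use the model of \cite{NPIR}, and write $[N]=\{1,\dots,N\}$. Each of $N$ databases holds $W=W_{1:M}$, where the $M\geq2$ messages are independent and uniform on $\mathbb{F}_2^L$. To retrieve $W_i$, the user draws queries $Q^{[i]}=Q^{[i]}_{1:N}$ independently of $W$. Database $n$ computes an answer $A_n^{[i]}$ of $t_n$ symbols from $(Q_n^{[i]},W)$. The answer crosses a discrete memoryless channel of capacity $C_n$, whose output is $\tilde A_n^{[i]}$. The $N$ channels act independently, and each output depends on the other variables only through its own input.

Let $\bc=(C_1,\dots,C_N)$, ordered so that $C_1\geq\cdots\geq C_N$. We exclude the trivial case $C_1=0$, and read $1/C_n$ as $\infty$ if $C_n=0$. The privacy and reliability constraints are
\begin{align}
(Q_n^{[i]},A_n^{[i]},W)&\sim(Q_n^{[j]},A_n^{[j]},W),\qquad n\in[N],\ i,j\in[M],\label{privacy}\\
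\epsilon_L&:=\max_{i}H(W_i\mid Q^{[i]},\tilde A^{[i]}_{1:N})=o(L).\label{reliability}
\end{align}
Here \eqref{reliability} follows by Fano's inequality from the requirement that the error probability vanish as $L\to\infty$. Since the channels do not depend on the desired index, \eqref{privacy} still holds with the noisy answer appended to each side.

Let $t=\sum_n t_n$. The traffic ratios $\tau_n=t_n/t$ form a point $\bt$ of the probability simplex $\mathbb{T}$. The capacity $C_{\text{PIR}}(\bc)$ is the supremum of $\lim_{L\to\infty}L/t$ over sequences of private and reliable schemes.

\section{Main Results and Discussions on NPIR}
Theorems~\ref{upper} and~\ref{lower} and Corollary~\ref{exact} are the statements with the same numbers in the arXiv version of \cite{NPIR}. For $\bt\in\mathbb{T}$ and $0\leq k\leq N$, let $\theta(k)=\sum_{n>k}\tau_nC_n$.

\begin{theorem}[Upper bound]\label{upper}
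The NPIR capacity satisfies $C_{\text{PIR}}(\bc)\leq\bar C_{\text{PIR}}(\bc):=\max_{\bt\in\mathbb{T}}\bar R(\bt)$, where
\begin{align}\label{Rbar}
\bar R(\bt)=\min_{k_1,\dots,k_{M-1}\in[N]}\frac{\theta(0)+\sum_{j=1}^{M-1}\frac{\theta(k_j)}{k_1\cdots k_j}}{1+\sum_{j=1}^{M-1}\frac{1}{k_1\cdots k_j}}.
\end{align}
\end{theorem}

We prove this in Section~\ref{maxmin}. For the lower bound, fix a non-decreasing sequence $\bn=(n_0,\dots,n_{M-1})\in[N]^M$ and put $n_{-1}=0$. \emph{Group} $\ell$ consists of the databases $n$ with $n_{\ell-1}<n\leq n_\ell$. Let $\cs$ be the set of indices of the nonempty groups, and let
\begin{align}
b=\prod_{s\in\cs\setminus\{0\}}\binom{M-2}{s-1},\qquad \xi_\ell=b\Big/\binom{M-2}{\ell-1}\quad(\ell\in\cs\setminus\{0\}).
\end{align}
(The products in \cite{NPIR} also have a factor for $s=0$, to be read as $1$; see \cite[Remark~5]{Asym}.) For $\ell\in\cs$, define $y_\ell[1],\dots,y_\ell[M]$ by $y_0[1]=b$, by $y_\ell[k]=0$ for $k\leq\ell$, and, for $k\geq\max\{\ell,1\}$, by
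\begin{align}\label{difference}
y_\ell[k+1]=\sum_{j\in\cs}(n_j-n_{j-1})y_j[k]-y_\ell[k]+
\begin{cases}n_0\xi_\ell,&k=\ell\geq2,\\0,&\text{otherwise.}\end{cases}
\end{align}
These are the difference equations of \cite{NPIR}, collected in one line.

\begin{theorem}[Lower bound]\label{lower}
For every non-decreasing $\bn\in[N]^M$,
\begin{align}\label{Rn}
C_{\text{PIR}}(\bc)\geq R(\bn,\bc):=\frac{\sum_{\ell\in\cs}(n_\ell-n_{\ell-1})\sum_{k=1}^M\binom{M-1}{k-1}y_\ell[k]}{\sum_{\ell\in\cs}\sum_{n=n_{\ell-1}+1}^{n_\ell}\frac1{C_n}\sum_{k=1}^M\binom Mk y_\ell[k]}.
\end{align}
\end{theorem}

We prove this in Section~\ref{achievability}. The next result is our link between the two bounds. Define
\begin{align}\label{FG}
F(u)=\sum_{n=1}^N\Big(u-\frac1{C_n}\Big)^+,\qquad \sigma(k)=\sum_{n=1}^k\frac1{C_n},\qquad G(\bn)=\sum_{j=0}^{M-1}\frac{\sigma(n_j)}{n_j\cdots n_{M-1}}.
\end{align}
Thus $F(u)$ is the amount of water needed to reach level $u$ over floors of heights $1/C_n$. It is an increasing bijection from $[1/C_1,\infty)$ onto $[0,\infty)$.

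\begin{theorem}[Water-filling form of the upper bound]\label{water}
Let $\mu_0=0$, and for $m\geq1$ let $\mu_m\geq1/C_1$ solve $F(\mu_m)=\mu_{m-1}$. Then
\begin{align}
\frac1{\bar C_{\text{PIR}}(\bc)}=\mu_M=\min_{\bn\in[N]^M}G(\bn),
\end{align}
and the minimum is attained by a non-decreasing sequence.
\end{theorem}

We prove this in Section~\ref{waterproof}.

\begin{corollary}[Exact capacity for $M=2$ and $M=3$]\label{exact}
For $M=2,3$ and any $N$, the upper bound equals the best lower bound, and
\begin{align}\label{capacity}
C_{\text{PIR}}(\bc)=
\begin{cases}
\displaystyle\max_{\bn\in[N]^2}\frac{n_0n_1}{(n_0+1)B_0+n_0B_1},&M=2,\\[3mm]
\displaystyle\max_{\bn\in[N]^3}\frac{n_0n_1n_2}{(n_0n_1+n_0+1)B_0+(n_0n_1+n_0)B_1+n_0n_1B_2},&M=3,
\end{cases}
\end{align}
where $B_j=\sum_{n_{j-1}<n\leq n_j}1/C_n$ and $n_{-1}=0$.
\end{corollary}

We prove this in Section~\ref{matching}.

\begin{remark}
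If every $C_n=1$, then $\mu_m=1+\mu_{m-1}/N$, so that $1/\mu_M$ is the capacity found in \cite{SJ}. Water-filling extends this familiar recursion to unequal links.
\end{remark}

\paragraph{Example: $N=2$, $M=3$.} The sequences $(1,1,1)$, $(1,1,2)$, $(1,2,2)$ and $(2,2,2)$ give the following values of $G$:
\[
\frac3{C_1},\qquad\frac12\Big(\frac3{C_1}+\frac1{C_2}\Big),\qquad\frac14\Big(\frac4{C_1}+\frac3{C_2}\Big),\qquad\frac78\Big(\frac1{C_1}+\frac1{C_2}\Big).
\]
The fourth is at least the third, so the capacity is the largest of the first three reciprocals. This is the expression obtained in \cite{NPIR} for two binary symmetric channels.

\section{Converse Proof for NPIR}
Call a real number $r$ \emph{feasible for $\bt$} if there are real numbers $x_1,\dots,x_M$, with $x_M=0$, such that
\begin{align}
r+x_1&\leq\theta(0),\label{first}\\
r+x_m&\leq kx_{m-1}+\theta(k),\qquad 2\leq m\leq M,\ k\in[N].\label{step}
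\end{align}
Theorems~\ref{upper} and~\ref{water} come from two ways of eliminating the $x_m$ from this system.

\subsection{The Max-Min Bound}\label{maxmin}
The following lemma contains all the information theory in the converse.

\begin{lemma}[Single-answer recursion]\label{info}
For any private scheme with traffic ratios $\bt$, the number $r=(L-\epsilon_L)/t$ is feasible for $\bt$.
\end{lemma}

\begin{Proof}
For $0\leq m\leq M$, let
\[
f_n(m)=I(W;\tilde A_n^{[i]}\mid W_{1:m},Q^{[i]}).
\]
The law of $(W,\tilde A_n^{[i]})$ given $Q^{[i]}$ depends only on $Q_n^{[i]}$. We may therefore replace $Q^{[i]}$ by $Q_n^{[i]}$, and then \eqref{privacy} shows that $f_n(m)$ does not depend on $i$. Clearly $f_n(M)=0$. Also $f_n(m)\leq t_nC_n$ by data processing, since $t_n$ uses of the $n$th channel carry at most $t_nC_n$ bits of mutual information under any input law \cite[Lemma~7.9.2]{CT}.

For $m\in[M]$, choose $i=m$ and drop the superscript. Then
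\begin{align}
\sum_{n=1}^Nf_n(m-1)&\geq I(W;\tilde A_{1:N}\mid W_{1:m-1},Q)\label{c1}\\
&=I(W_m;\tilde A_{1:N}\mid W_{1:m-1},Q)+I(W;\tilde A_{1:N}\mid W_{1:m},Q)\label{c2}\\
&\geq L-\epsilon_L+\max_nf_n(m),\label{c3}
\end{align}
where \eqref{c1} holds because the noisy answers are independent given $(W,Q)$, \eqref{c2} is the chain rule, and \eqref{c3} uses the definition of $\epsilon_L$ in the first term and keeps only one answer in the second.

Put $x_m=\max_nf_n(m)/t$. For any $0\leq k\leq N$, bound the first $k$ terms on the left of \eqref{c1} by $tx_{m-1}$ and the others by $t_nC_n$. Dividing by $t$ gives \eqref{step}, and the case $m=1$, $k=0$ gives \eqref{first}.
\end{Proof}

\begin{lemma}[Back substitution]\label{elim}
A number $r$ is feasible for $\bt$ if and only if $r\leq\bar R(\bt)$.
\end{lemma}

\begin{Proof}
Starting from $x_M=0$, the componentwise smallest solution of \eqref{step} is given by $x_{m-1}=\max_{k\in[N]}(r-\theta(k)+x_m)/k$. Substituting it into \eqref{first}, we see that $r$ is feasible exactly when
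\[
r+\sum_{j=1}^{M-1}\frac{r-\theta(k_j)}{k_1\cdots k_j}\leq\theta(0)\qquad\text{for all }k_1,\dots,k_{M-1}\in[N].
\]
Solving for $r$ gives \eqref{Rbar}.
\end{Proof}

The two lemmas give $(L-\epsilon_L)/t\leq\bar R(\bt)\leq\bar C_{\text{PIR}}(\bc)$. Letting $L\to\infty$ proves Theorem~\ref{upper}.

\subsection{Evaluating the Bound by Water-Filling}\label{waterproof}
We now prove Theorem~\ref{water}. Let $\kappa(u)$ be the number of databases with $1/C_n\leq u$. By the ordering of the capacities, these are the first $\kappa(u)$ databases, and $F(u)=\int_0^u\kappa(v)\,dv$. Since $\mu_1=1/C_1>\mu_0$ and $F^{-1}$ is increasing, all the increments $\lambda_m=\mu_m-\mu_{m-1}$ are positive.

\paragraph{The formula for $\mu_M$:} We have $F(u)\geq ku-\sigma(k)$, with equality for $k=\kappa(u)$. Hence
\[
\mu_{j+1}\leq\frac{\mu_j+\sigma(n_j)}{n_j}\qquad\text{for every }n_j\in[N],
\]
with equality for $n_j=\kappa(\mu_{j+1})$. Iterating gives $\mu_M\leq G(\bn)$, with equality for the non-decreasing sequence $n_j=\kappa(\mu_{j+1})$.

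\paragraph{The bound $\bar C_{\text{PIR}}(\bc)\leq1/\mu_M$:} Let $r$ be feasible for $\bt$. For $m\geq2$, take $k=\kappa(u)$ in \eqref{step} and integrate over $\mu_{m-1}<u<\mu_m$. On this interval $\kappa\geq1$, and the integral of $\kappa$ is $F(\mu_m)-F(\mu_{m-1})=\lambda_{m-1}$. Therefore
\begin{align}\label{telescope}
\lambda_mr+\lambda_mx_m\leq\lambda_{m-1}x_{m-1}+\int_{\mu_{m-1}}^{\mu_m}\theta(\kappa(u))\,du.
\end{align}
Since $\kappa=0$ on $(0,\mu_1)$, inequality \eqref{first} gives the same bound for $m=1$, without the term $\lambda_{m-1}x_{m-1}$. When we sum over $m$, the $x_m$ cancel, and
\begin{align}
\mu_Mr\leq\int_0^{\mu_M}\theta(\kappa(u))\,du=\sum_{n=1}^N\tau_nC_n\min\Big\{\mu_M,\frac1{C_n}\Big\}\leq\sum_{n=1}^N\tau_n=1.
\end{align}
The equality holds because $\tau_nC_n$ occurs in $\theta(\kappa(u))$ exactly when $u<1/C_n$. By Lemma~\ref{elim}, we may take $r=\bar R(\bt)$, which proves the bound.

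\paragraph{The reverse inequality:} This part is not needed for Corollary~\ref{exact}. Let $\bn$ minimize $G$ and let $r=1/G(\bn)$. Put $p_j=r/(n_j\cdots n_{M-1})$, with $p_M=r$, and
\[
x_m=\sum_{j=m}^{M-1}p_j,\qquad\tau_n=\sum_{0\leq j<M:\ n\leq n_j}\frac{p_j}{C_n}.
\]
Then $\sum_n\tau_n=rG(\bn)=1$ and $\theta(k)=\sum_{j=0}^{M-1}(n_j-k)^+p_j$. As $n_jp_j=p_{j+1}$, for all $m\in[M]$ and $0\leq k\leq N$ we get
\[
kx_{m-1}+\theta(k)\geq\sum_{j=m-1}^{M-1}n_jp_j=x_m+r.
\]
So $r=1/\mu_M$ is feasible for $\bt$, and Lemma~\ref{elim} completes the proof of Theorem~\ref{water}.

\section{Achievability Proof for NPIR}\label{achievability}
We cut the messages into packets of $\nu$ bits. For $J\subseteq[M]$, a \emph{sum of type $J$} is the bitwise sum of one packet from each message in $J$. The sum of empty type is $0$. The user first chooses all the sums that avoid the desired message. It then adds desired packets to sums whose values it will know.

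\subsection{Motivating Example: $M=3$, $N=3$}
Let $\bn=(1,2,3)$, so that database $n$ forms group $n-1$. Write $a_j,b_j,c_j$ for the randomly permuted packets of the three messages, the first of which is desired. The queries are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&Database 1&Database 2&Database 3\\\hline
Step 1&$b_1,\ c_1$&$b_2+c_2$&\\\hline
Step 2&$a_1$&$a_3+b_1$&$a_5+b_2+c_2$\\
&$a_2+b_2+c_2$&$a_4+c_1$&$a_6+b_1+c_1$\\\hline
\end{tabular}
\end{center}
Within a column no packet is repeated, and types of equal size occur equally often, which gives privacy. The first row cancels the interference in the second. Six desired packets are obtained from downloads of $4$, $3$ and $2$ packets, so channel coding gives the rate $6/(\frac4{C_1}+\frac3{C_2}+\frac2{C_3})$.

\subsection{General Achievable Scheme}
Only the databases $n\leq n_{M-1}$ are used. We may assume that they have $C_n>0$, since otherwise $R(\bn,\bc)=0$. For $n$ in group $\ell$, write $z_n[k]=y_\ell[k]$. The first two terms on the right of \eqref{difference} combine to $\sum_{n'\neq n}z_{n'}[k]$, so the $z_n[k]$ are nonnegative integers. Put
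\begin{align}\label{LD}
D_n=\sum_{k=1}^M\binom Mkz_n[k],\qquad L^*=\sum_n\sum_{k=1}^M\binom{M-1}{k-1}z_n[k],
\end{align}
so that $R(\bn,\bc)=L^*/\sum_n(D_n/C_n)$.

Each message has $L^*$ packets. The user privately orders them by a uniform permutation, independently for each message. A \emph{fresh} packet is the next unused one in this order. To retrieve $W_i$, the user builds the queries as follows.
\begin{enumerate}
\item \emph{Undesired sums:} From each database $n$, and for each nonempty $J\subseteq[M]\setminus\{i\}$, request $z_n[|J|]$ sums of type $J$, all made of fresh packets.
\item \emph{Desired sums:} From each database $n$, say in group $\ell$, request every sum in the following list with a fresh packet of $W_i$ added to it:
\begin{enumerate}
\item the step 1 sums of the other databases that have at least $\ell$ terms;
\item if $\ell=0$, the empty sum, $b$ times;
\item if $\ell\geq2$, for each $J\subseteq[M]\setminus\{i\}$ of size $\ell$, a further $n_0\xi_\ell$ sums of type $J$. These are assembled from the packets requested singly in step 1, each being used once in this database's list.
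\end{enumerate}
\end{enumerate}
Item (c) is possible because an undesired message lies in $\binom{M-2}{\ell-1}$ of these sets $J$, and step 1 requests exactly $n_0b=n_0\xi_\ell\binom{M-2}{\ell-1}$ of its packets singly. Each query is sent with its sums sorted by type in a fixed order, ties being kept in order of construction.

\subsection{Privacy, Reliability, and Achievable Rate}
We first check that
\begin{align}\label{count}
\text{database $n$ is asked for exactly $z_n[|J|]$ sums of each nonempty type $J\subseteq[M]$.}
\end{align}
For $i\notin J$ this is step 1. For $i\in J$, put $k=|J|-1$. If $k<\ell$, there are no such sums, and $y_\ell[k+1]=0$. If $k=\ell=0$, there are $b=y_0[1]$. Otherwise, (a) supplies $\sum_{n'\neq n}z_{n'}[k]$ of them, and (c) supplies $n_0\xi_\ell$ more when $k=\ell\geq2$. The total is $y_\ell[k+1]$ by \eqref{difference}.

By \eqref{count}, database $n$ returns $D_n$ packets, and each message takes part in exactly $L^*$ requested sums overall. Hence fresh packets never run out, and every packet of $W_i$ is used.

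\paragraph{Privacy:} No packet occurs twice in one query. Indeed, the desired packets are fresh, and distinct step 1 sums are disjoint. The packets in (c) are requested singly from group $0$, so for $\ell\geq2$ they occur neither in (a) nor in the database's own step 1 sums. By \eqref{count}, database $n$ sees a sequence of types that does not depend on $i$. For each message, independently, the packet indices that fill this sequence form a uniformly random tuple of distinct indices. Thus the law of $Q_n^{[i]}$ does not depend on $i$. The query is independent of $W$ and the answer is a fixed function of the two, so \eqref{privacy} holds.

\paragraph{Reliability:} The undesired part of each step 2 sum is zero, a step 1 sum, or a sum of packets requested singly. So the requested sums determine $W_i$. To deliver them we use the channel coding theorem: at any fixed rate below the capacity of a discrete memoryless channel, there are codes whose maximal error probability tends to zero with the block length \cite[Theorem~7.7.1]{CT}. Fix rationals $\beta_n>D_n/C_n$, and let $\nu\to\infty$ through multiples of their common denominator. Database $n$ sends its $\nu D_n$ bits with such a code of length $t_n=\nu\beta_n$. By the union bound, the error probability vanishes.

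\paragraph{Achievable Rate:} We have $L=\nu L^*$, so the rate is $L^*/\sum_n\beta_n$. It tends to $R(\bn,\bc)$ as $\beta_n\downarrow D_n/C_n$, which proves Theorem~\ref{lower}.

\subsection{Optimality for $M=2$ and $M=3$}\label{matching}
For $M\leq3$ we have $b=\xi_\ell=1$. For a non-decreasing $\bn$, equation \eqref{difference} gives the following values, where empty groups are ignored and $M=2$ uses only $k\leq2$ and groups $0$ and $1$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&$k=1$&$k=2$&$k=3$\\\hline
$y_0[k]$&$1$&$n_0-1$&$n_0n_1-2n_0+1$\\
$y_1[k]$&$0$&$n_0$&$n_0n_1-2n_0$\\
$y_2[k]$&$0$&$0$&$n_0n_1$\\\hline
$\sum_nz_n[k]$&$n_0$&$n_0(n_1-1)$&$n_0(n_1n_2-2n_1+1)$\\\hline
\end{tabular}
\end{center}
For $M=2$, \eqref{LD} gives $L^*=n_0n_1$, and $D_n$ is $n_0+1$ in group $0$ and $n_0$ in group $1$. For $M=3$, it gives $L^*=n_0n_1n_2$, and $D_n$ is $n_0n_1+n_0+1$, $n_0n_1+n_0$ and $n_0n_1$ in groups $0$, $1$ and $2$. Hence $R(\bn,\bc)$ is the fraction in \eqref{capacity}.

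For any $\bn\in[N]^M$, monotone or not, the reciprocal of that fraction is
\[
\sum_{j=0}^{M-1}\frac{B_0+\cdots+B_j}{n_j\cdots n_{M-1}}\geq G(\bn),
\]
since the index ranges of $B_0,\dots,B_j$ cover $[n_j]$. For non-decreasing $\bn$ they partition $[n_j]$, and equality holds. By Theorem~\ref{water}, the maximum in \eqref{capacity} is therefore $1/\mu_M$, attained at a non-decreasing $\bn$. For this sequence,
\[
\frac1{\mu_M}=R(\bn,\bc)\leq C_{\text{PIR}}(\bc)\leq\bar C_{\text{PIR}}(\bc)\leq\frac1{\mu_M},
\]
which proves Corollary~\ref{exact}.

\section{Conclusion}
We gave short proofs of the NPIR bounds of \cite{NPIR} and of their equality for two and three messages. The converse reduces to a scalar recursion for the most informative single answer. Back substitution in this recursion gives the max-min bound, and integration against a water level gives its value $1/\mu_M$. The queries behind the lower bound are built in two steps and verified by one count. For $M\geq4$, the quantity $1/\mu_M$ is an explicit upper bound on the capacity, and we do not claim that it is achievable in general.

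\end{document}
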